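# Zero-free sectors and the degree of LP certificates of non-negativity

Claude

*Autonomous unpublished manuscript*

**Abstract**

One can show that a polynomial $p$ is copositive by writing it as a quotient of two polynomials with non-negative coefficients. Pólya's theorem does this with a denominator chosen in advance. We determine what is possible when the denominator may depend on $p$. Fix the number of variables and the degree, and let $\theta\le\pi/2$ be the largest angle such that $p$ has no complex zero whose coordinates all have arguments in $(-\theta,\theta)$. We prove that the least degree of such a quotient is $1/\theta$, up to a factor polylogarithmic in $1/\theta$. For a fixed number of constraints, the same law governs linear programming (LP) certificates of emptiness for basic closed semialgebraic subsets of the non-negative orthant. No compactness or genericity is assumed. It follows that forms with condition number $\kappa$ on the simplex have certificates of degree $\sqrt\kappa$ up to logarithms, whereas a denominator fixed in advance needs degree of order $\kappa$ already for binary quadratics. For every polynomial optimization problem over a subset of the orthant, we also identify the limit of the corresponding LP hierarchy and, when this limit is finite, the exact exponent of convergence.

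**Keywords:** Certificates of Non-negativity; Copositive Polynomials; Pólya's Theorem; Degree Bounds; Linear Programming Hierarchies.

## 1 Introduction

The cheapest certificates of non-negativity to search for use only non-negative coefficients. Write $\mathbb R_+[y]$ for the set of polynomials with non-negative coefficients. Let $h=(h_1,\dots,h_m)$ be polynomials and let
$$S=\{x\in\mathbb R^n_+ : h_1(x)\ge0,\dots,h_m(x)\ge 0\}.$$
A polynomial $p$ is positive on $S$ if
$$G(x,h(x))\,p(x)=F(x,h(x)),\qquad F,G\in\mathbb R_+[x,u], \tag{1}$$
where $F$ and $G$ have positive constant terms. When $m=0$, any non-zero $F$ and $G$ show that $p$ is copositive. Similarly, $S$ is empty if
$$1+F(x,h(x))=0,\qquad F\in\mathbb R_+[x,u]. \tag{2}$$
After $-p$ is added to the constraints, (1) becomes a special case of (2). We call both identities *LP certificates*, because for a given degree the search for $F$ and $G$ is a linear program.

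Kuryatnikova, Vera and Zuluaga [15] obtain certificates of this type on compact sets. They lift $p$ to a copositive polynomial in $(x,u)$ and apply Pólya's theorem. Their denominator is a power of $1+a^\top x+b^\top u$, and $a,b\ge0$ are left to the user. This raises two questions. Which instances have an LP certificate when neither compactness nor genericity is assumed? How small can the degree be when the denominator is chosen well?

There is a simple obstruction in the complex domain. Consider the open sector
$$\Gamma_\theta=\{z\in\mathbb C\setminus\{0\}:|\arg z|<\theta\}.$$
A non-zero $F\in\mathbb R_+[y]$ of degree $r$ has positive real part when all its variables lie in $\Gamma_{\pi/2r}$. So a certificate of degree $r$ also proves a statement about these complex points. We show that, up to a polylogarithmic factor, this is the only obstruction to (2), and to (1) when $m=0$.

### 1.1 LP certificates and their degree

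In one variable the picture is classical. Poincaré [18] showed that certificates exist, and Meissner [16] and Curtiss [5] constructed them factor by factor. A quadratic with roots of argument $\pm\theta$ needs a numerator of degree $\lceil\pi/\theta\rceil$.

Factorization is not available in several variables. For a form that is positive on the simplex, Pólya [19] uses the denominator $(x_1+\dots+x_n)^r$. Powers and Reznick [20] show that $r=O(\kappa)$ suffices, where $\kappa$ is the ratio of the norm of the form to its minimum. The resulting LP bounds have error $O(1/r)$ [6], compared with $O(1/r^2)$ for sums of squares on the simplex [22]. LP certificates with constraints go back to Krivine [13], and Dickinson and Povh [7] extend Pólya's theorem to this setting. For recent degree bounds for Positivstellensätze on compact sets, see [11, 23].

Existence with an unrestricted denominator has also been studied. Handelman [9] shows that $p$ is a quotient of non-zero elements of $\mathbb R_+[x]$ exactly when all its initial forms are positive on the open orthant. Einsiedler and Tuncel [8] extend this criterion to ideals. Together with the description of coamoebae in [17], these results give the qualitative parts of Theorems 1 and 2 below. To our knowledge, no degree bound that is nearly tight on every instance was known in more than one variable.

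### 1.2 Contribution

Throughout, the number of variables, the number of constraints and the degrees are fixed. Our constants depend on these quantities and are not explicit. In Theorems 1–4 they do not depend on the coefficients.

**The degree of a certificate.** Theorem 1 determines the least degree of an LP certificate of copositivity for each individual polynomial, up to a polylogarithmic factor. Theorem 2 does the same for polynomials with non-negative coefficients that vanish on a given variety. Theorem 3 is a necessary and sufficient Positivstellensatz for (2), with matching degree bounds, for arbitrary constraints on $\mathbb R^n_+$.

**Strongly positive polynomials.** Suppose that $S$ is non-empty, possibly unbounded, and that $p$ is strongly positive on $S$ in the sense of [15], with margin $\eta$. Theorem 4 gives a certificate (1) of degree $\eta^{-1/2}$ up to logarithms. Section 6 shows that this exponent is optimal, and that it cannot be reached with denominators fixed in advance.

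**Applications to polynomial optimization.** Theorem 5 places each bound of the LP hierarchy based on (2) between two values of one semialgebraic function. Under strong positivity at infinity and an error bound with exponent $L$, the error at level $r$ is at most $r^{-2/L+o(1)}$.

All these results rest on Proposition 1, which we prove in Section 4. The proof first constructs a convex function with Lipschitz constant about $1/\theta$, such that a given polynomial varies little wherever this function is nearly affine. The conjugate of that function then serves as a barrier in a maximum principle for the dual linear program.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,\delta)$ for the closed real ball, $\mathbf 1$ for the all-ones vector, and $\circ$ for the componentwise product. Exponentials of vectors are componentwise. The standard simplex is $\Delta$, and $\|p\|$ is the largest absolute value of a coefficient of $p$.

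A quantity is *bounded* if it is at most a constant that depends only on the number of variables, the number of polynomials and their degrees. The letters $C$ and $c$ denote positive constants of this kind and may change from line to line. We write $\tilde O(t)$ for a quantity that is at most $C(1+t)\log^C(3+t)$.

A semialgebraic set has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree. The complexity of a function is that of its graph. By quantifier elimination, sets defined by a fixed first-order formula from data of bounded complexity have bounded complexity [2].

The following fact is a consequence of the decomposition of semialgebraic families into L-regular cells.

**Lemma 1** (Kurdyka and Parusiński [14]). *A semialgebraic subset of $\mathbb R^n$ with bounded complexity and empty interior is a union of boundedly many pieces. In suitable orthonormal coordinates, each piece has the form $\{(x',\varphi(x')):x'\in A\}$. Here $A\subseteq\mathbb R^{n-1}$ and $\varphi$ have bounded complexity, and $\varphi$ is $C$-Lipschitz.*

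We always extend $\varphi$ to $\mathbb R^{n-1}$ by $\inf_{z\in A}(\varphi(z)+C|x'-z|)$, which preserves both properties. The next lemma is a Bernstein inequality for algebraic functions (cf. [21]).

**Lemma 2.** *Let $g$ be holomorphic on the unit disc, with $Q(z,g(z))=0$ for a non-zero polynomial $Q$ of bounded degree. If $|g|\le M$ on $(-1,1)$, then $|g''|\le CM$ on $[-\frac12,\frac12]$.*

*Proof.* We may assume that $g$ is non-constant and $Q$ is irreducible. Then $g$ takes each value at most $D=\deg Q$ times. Cartwright's theorem [4; 10, Ch. 2] gives
$$|g(z)|\le C\mu(1-|z|)^{-2D},\qquad \mu=\max_{j\le D}|g^{(j)}(0)|.$$
Thus the functions of this kind with $\mu=1$ form a normal family, and none of its limits is zero. Their maxima on $[-\frac12,\frac12]$ are therefore at least $c$. Hence $\mu\le CM$, and Cauchy's estimate finishes the proof. □

### 2.1 Flatness

**Definition 1.** A real polynomial $f$ is *$\delta$-flat* at $x$ if $f(x)\ne0$ and $|f|\le2|f(x)|$ on $B(x,\delta)$. It is *$\theta$-positive* at $y\in\mathbb R^n_{>0}$ if $f(y)>0$ and $z\mapsto f(y\circ z)$ is $\theta$-flat at $\mathbf 1$.

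**Lemma 3.** *Let $f$ have degree at most $d$.*

(i) *If $|f|\le M$ on $B(x,\delta)$, then the coefficients of $z\mapsto f(x+\delta z)$ are at most $CM$ in absolute value.*

(ii) *If $f(x)\ne0$ and $|f|\le C|f(x)|$ on $B(x,\delta)$, then $f$ is $c\delta$-flat at $x$ and has no complex zero within distance $c\delta$ of $x$.*

(iii) *If $f$ has no complex zero at distance less than $\delta$ from $x$, then $f$ is $c\delta$-flat at $x$.*

*Proof.* Statement (i) is the equivalence of norms on polynomials of degree at most $d$, and it implies (ii). For (iii), factoring $f$ on a line through $x$ gives $|f(x+v)|\le|f(x)|(1+|v|/\delta)^d$. □

In particular, if $\delta\le1$ and $f$ is $\delta$-flat at a point $x$ of bounded norm, then
$$|f(x)|\ge c\,\delta^d\|f\|. \tag{3}$$

## 3 LP certificates and zero-free sectors

The results of this section follow from the next proposition, which is proved in Section 4.

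**Proposition 1.** *Let $0<\theta\le1$, and let $f_1,\dots,f_J\in\mathbb R[y_1,\dots,y_n]$ have degree at most $d$. Suppose that at every point of $\mathbb R^n_{>0}$ some $f_j$ is $\theta$-positive. Then there are $G_1,\dots,G_J\in\mathbb R_+[y]$ of degree $\tilde O(1/\theta)$ such that $\sum_jG_jf_j$ is a non-zero element of $\mathbb R_+[y]$.*

For a polynomial $p$, let $r(p)$ be the least degree of $F$ in an identity $Gp=F$ with non-zero $F,G\in\mathbb R_+[x]$. Set $r(p)=\infty$ if there is no such identity. Let $\theta(p)$ be the largest $\theta\in[0,\pi/2]$ such that $p$ has no zero in $\Gamma_\theta^n$.

**Theorem 1.** *Let $p$ be a non-constant polynomial of degree at most $d$ in $n$ variables, with $p(\mathbf 1)>0$. Then $r(p)$ is finite if and only if $\theta(p)>0$. In that case*
$$\frac{\pi}{2\theta(p)}\le r(p)\le\frac{C}{\theta(p)}\log^C\!\Big(3+\frac1{\theta(p)}\Big),$$
*where $C$ depends only on $n$ and $d$.*

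*Proof.* If $Gp=F$ and $\deg F=r$, then $F$ has no zero in $\Gamma_{\pi/2r}^n$, and neither has $p$. This gives the lower bound.

Now let $\theta=\theta(p)>0$. Then $p$ is positive on the open orthant. The open disc of radius $\sin\theta$ about $1$ lies in $\Gamma_\theta$. By Lemma 3(iii), $p$ is $c\theta$-positive at every point of $\mathbb R^n_{>0}$. Apply Proposition 1 with $J=1$. □

### 3.1 Arbitrary constraints

To handle constraints we follow the idea of [15] and replace a polynomial on a variety by a copositive one on the ambient orthant. The next lemma does this while losing only a constant factor in the angle.

**Lemma 4.** *Let $0<\theta\le1$. Let $\mathcal I$ be a linear space of polynomials of degree at most $d$, let $I$ be the ideal it generates, and let $\deg P\le d$. Suppose that for every $y\in\mathbb R^n_{>0}$ some $P_y\in P+\mathcal I$ is $\theta$-positive at $y$.*

*Then there are polynomials $f,N,D$ of bounded degree with $f\in I$ and $N-PD\in I$, such that at every $y\in\mathbb R^n_{>0}$ either $f$ is $c\theta$-positive, or both $N$ and $D$ are. If $P=0$, the first alternative always holds.*

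*Proof.* Let $\tau=c_0\theta$ with $c_0$ small. For polynomials $g,g'$ of degree at most $d$, let $\langle g,g'\rangle_y$ be the dot product of the coefficient vectors of $g(y\circ(\mathbf 1+\tau z))$ and $g'(y\circ(\mathbf 1+\tau z))$ as polynomials in $z$. This inner product is polynomial in $y$, and $|g(y)|\le\|g\|_y$.

Call $y'$ *near* $y$ if $y'=y\circ(\mathbf 1+\tau z_0)$ with $|z_0|\le1$. In that case $\|g\|_{y'}\le C\|g\|_y$, because the two expansions differ by a bounded affine substitution.

Let $W(y)>0$ be the Gram determinant of a fixed basis of $\mathcal I$, and let $\pi_y$ be the orthogonal projection onto $\mathcal I^\perp$. Define
$$(\mathcal Tg)(y)=W(y)\,(\pi_yg)(y).$$
By Cramer's rule, $\mathcal Tg$ is a polynomial of bounded degree and $\mathcal Tg-Wg\in I$. Moreover, $\mathcal T$ is linear, it vanishes on $\mathcal I$, and $|\mathcal Tg(y)|\le W(y)\|g\|_y$. Put
$$D=\mathcal T1,\qquad N=\mathcal TP,\qquad f=W-D.$$

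Fix $y$ and let $\mu=P_y(y)$. By Lemma 3(i), $\|P_y-\mu\|_y\le\mu/4$ if $c_0$ is small enough. Since $N=\mathcal TP_y$, we obtain
$$|N(y)-\mu D(y)|\le\mu W(y)/4.$$
At points near $y$, each of $W$, $|D|$, $|f|$ and $|N|/\mu$ is at most $CW(y)$. If $D(y)\le W(y)/2$, then $f(y)\ge W(y)/2$. Otherwise $D(y)>W(y)/2$ and $N(y)\ge\mu W(y)/4$. Lemma 3(ii) now gives the two alternatives. If $P=0$, then $N=0$ and the second case cannot occur. □

By the degree of an algebraic set we mean the sum of the degrees of its irreducible components.

**Theorem 2.** *Let $X\subseteq\mathbb C^n$ be an algebraic set of degree at most $d$, and let $0<\theta\le1$. If $X\cap\Gamma_\theta^n=\emptyset$, then some non-zero $F\in\mathbb R_+[y]$ of degree $\tilde O(1/\theta)$ vanishes on $X$. Conversely, if such an $F$ has degree at most $r$, where $r\ge1$, then $X\cap\Gamma^n_{\pi/2r}=\emptyset$.*

*Proof.* The converse is immediate. For the first statement, we claim that an irreducible variety $Y\subset\mathbb C^n$ of bounded degree that misses the open unit ball lies in a hypersurface of bounded degree that misses the ball of radius $c$.

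Suppose $\dim Y\le n-2$. The cone over $Y$ then lies in the zero set of a non-zero form of bounded degree. Let $v$ be a unit vector that maximizes the modulus of this form. The form has no zero within distance $c$ of $v$. Hence the orthogonal projection $\pi$ along $\mathbb Cv$ satisfies $|\pi z|\ge c|z|$ on $Y$. The closure of $\pi(Y)$ is irreducible, has bounded degree, and misses a ball of radius $c$. Repeat this until the image is a hypersurface, and pull its equation back. This proves the claim.

Now fix $y\in\mathbb R^n_{>0}$ and use the coordinates $z\mapsto y\circ(\mathbf 1+z\sin\theta)$. In these coordinates $X$ misses the open unit ball. Apply the claim to each component, and multiply the resulting polynomials and their complex conjugates. By Lemma 3(iii), this gives a real polynomial of bounded degree that vanishes on $X$ and is $c\theta$-positive at $y$.

Lemma 4 with $P=0$ yields a single polynomial $f$ of bounded degree that vanishes on $X$ and is $c\theta$-positive everywhere on the open orthant. Apply Proposition 1 to $f$. □

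Let $\bar\Gamma_\theta$ be the closure of $\Gamma_\theta$. For $0<\theta\le\pi/2$, define the complex set
$$S_\theta=\{z\in\bar\Gamma_\theta^{\,n}:h_1(z),\dots,h_m(z)\in\bar\Gamma_\theta\}.$$

**Theorem 3.** *Let $h_1,\dots,h_m$ be arbitrary real polynomials of degree at most $d$.*

(i) *If (2) holds with $\deg F\le r$, where $r\ge1$, then $S_{\pi/2r}=\emptyset$.*

(ii) *If $S_\theta=\emptyset$, then (2) holds with $\deg F=\tilde O(1/\theta)$.*

*Proof.* Statement (i) holds because $\operatorname{Re}F(z,h(z))\ge0$ on $S_{\pi/2r}$.

For (ii) we may assume $\theta\le1$. Put $M=n+m$. The graph $X=\{(z,h(z))\}\subset\mathbb C^M$ and the set $K=\bar\Gamma_\theta^M$ are closed and disjoint. For large $\rho$, the function
$$\delta(\rho)=\min\{\operatorname{dist}(y,K):y\in X,\ |y|\le\rho\}$$
is positive and non-increasing, and it has bounded complexity. So it satisfies an equation $\sum_ja_j(\rho)\delta^j=0$ of bounded degree $N$ with $a_0\ne0$. Comparing $a_0$ with the other terms gives
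$$\operatorname{dist}(y,K)\ge\gamma(1+|y|)^{-N}\qquad\text{for }y\in X, \tag{4}$$
where $\gamma>0$ may depend on the instance.

For small $\varepsilon>0$ define
$$w_0=1+\textstyle\sum_iy_i,\qquad s=1+w_0,\qquad w_i=s^Ny_i+\varepsilon\quad(i=1,\dots,M).$$
The closure $X'$ of $w(X)$ is a variety of bounded degree. We claim that it misses $\Gamma^{M+1}_{\theta'}$, where $\theta'=\theta/(N+1)$.

Suppose that $w$ lies in both sets. Then $s=1+w_0\in\Gamma_{\theta'}$ and $|s|\ge1$. By continuity, the point with coordinates $y_i=(w_i-\varepsilon)/s^N$ lies in $X$ and is mapped to $w$. The point with coordinates $y_i'=w_i/s^N$ lies in $K$. Since $\theta\le1$, we have $|y'|\le C|\sum_iy_i'|\le C|s|$, and hence $1+|y|\le C|s|$. Therefore
$$\operatorname{dist}(y,K)\le|y-y'|\le C\varepsilon(1+|y|)^{-N}.$$
For small $\varepsilon$ this contradicts (4), which proves the claim.

By Theorem 2, a non-zero $F'\in\mathbb R_+[w]$ of degree $\tilde O(1/\theta)$ vanishes on $X'$. Each $w_i$ is an element of $\mathbb R_+[y]$ with positive constant term, so the same holds for $F'(w(y))$. Dividing by its constant term gives (2). □

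The condition "$S_\theta=\emptyset$ for some $\theta>0$" is first-order in $\tan\theta$. So for rational data it is decidable whether a certificate (2) exists.

### 3.2 Strongly positive polynomials

Let $p^h(x_0,x)$ denote the homogenization of $p$. For non-zero $p,h_1,\dots,h_m$, define the *margin*
$$\eta=\min_{\Delta}\ \max\Big\{\frac{p^h}{\|p\|},-\frac{h_1^h}{\|h_1\|},\dots,-\frac{h_m^h}{\|h_m\|}\Big\}\le1,$$
where $\Delta\subset\mathbb R^{n+1}$. Let $\tilde p$ be the leading form of $p$, and let $\tilde S=\{x\in\mathbb R^n_+:\tilde h_j(x)\ge0\text{ for all }j\}$. Then $\eta>0$ exactly when $p>0$ on $S$ and $\tilde p>0$ on $\tilde S\setminus\{0\}$. This is strong positivity as defined in [15].

**Theorem 4.** *Let $S\subseteq\mathbb R^n_+$ be non-empty, and let $p,h_1,\dots,h_m$ have degree at most $d$ and margin $\eta>0$. Then (1) holds with $F$ and $G$ of degree $\tilde O(\eta^{-1/2})$ and with positive constant terms.*

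*Proof.* Scale all polynomials to norm one. In this proof $x$ stands for $(x_0,\dots,x_n)$, and $s=\sum_ix_i$. For $\varepsilon>0$, define forms $q_0,\dots,q_m$ of degree $d$ by
$$q_0(x+\varepsilon s\mathbf 1)=s^{d-\deg p}p^h(x),\qquad q_j(x+\varepsilon s\mathbf 1)=s^{d-\deg h_j}h_j^h(x)+\varepsilon s^d. \tag{5}$$
For small $\varepsilon$ their coefficients are bounded, and $\max\{q_0,-q_1,\dots,-q_m\}\ge\eta/2$ on $\Delta$.

We verify the hypothesis of Lemma 4 in the variables $(x,u)$, with $P=q_0$ and $\mathcal I=\operatorname{span}\{u_j-q_j\}$. For a probability vector $w$, put $q_w=w_0q_0-\sum_{j\ge1}w_jq_j$. Fix a positive $x\in\Delta$. For a bounded $C_1$, the function $q_w(x')+C_1|x'-x|^2$ is convex in $x'\in\Delta$ and affine in $w$. By the minimax theorem and a small perturbation, there is $w$ with $w_0>0$ such that
$$q_w(x')\ge\eta/4-C_1|x'-x|^2\qquad\text{for all }x'\in\Delta.$$

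Let $\varphi(v)=q_w(x\circ(\mathbf 1+v))$. Then $\varphi(0)\ge\eta/4$. By homogeneity, $\varphi(v)\ge0$ for $|v|\le c\sqrt\eta$. For such $v$, with $c$ small,
$$0\le\varphi(v)\le\varphi(v)+\varphi(-v)\le2\varphi(0)+C|v|^2\le3\varphi(0).$$
The bounds $0\le\varphi(v)\le3\varphi(0)$ persist when $x$ is scaled. By Lemma 3(ii), the polynomial
$$\frac1{w_0}\Big(q_w+\sum_{j\ge1}w_ju_j\Big)\in P+\mathcal I$$
is $c\sqrt\eta$-positive at $(tx,u)$ for all $t>0$ and $u>0$.

Let $f,N,D$ be given by Lemma 4. Apply Proposition 1 once to $\{N,f\}$ and once to $\{D,f\}$. On the variety $X=\{u_j=q_j(x)\text{ for all }j\}$ we obtain
$$G_1N=F_1,\qquad G_2D=F_2,$$
where $F_i,G_i\in\mathbb R_+[x,u]$ have degree $\tilde O(\eta^{-1/2})$ and $F_i\ne0$. By (5), a point of $S$ gives a point of $X$ with positive coordinates. Hence $G_i\neq0$. Since $N=q_0D$ on $X$, we have $G_1F_2\,q_0=G_2F_1$ on $X$.

Finally, evaluate this identity at $x+\varepsilon s\mathbf 1$, use (5), and set $x_0=1$. Each variable is replaced by a polynomial in $x_1,\dots,x_n,h_1,\dots,h_m$ with non-negative coefficients and positive constant term. This gives (1). □

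## 4 Proof of Proposition 1

### 4.1 Short segments

Write $[x\pm v]$ for the segment with endpoints $x-v$ and $x+v$, and put
$$\mathsf D_v\Phi(x)=\Phi(x+v)+\Phi(x-v)-2\Phi(x).$$

**Definition 2.** For a convex function $\Phi:\mathbb R^n\to\mathbb R$, the segment $[x\pm v]$ is *$\Phi$-short* if $\mathsf D_v\Phi(x)\le1$.

The quantity $\mathsf D_v\Phi(x)$ is the integral of a tent function against the second derivative of $\Phi$ along the segment. So subsegments of short segments are short. A segment that is short for a sum of convex functions is short for each summand.

We will use the following observation twice. Suppose that a continuous function $w$ vanishes at both ends of a segment and has a positive maximum at $x$. Then
$$\mathsf D_vw(x)\le0\ \text{ for all subsegments }[x\pm v],\qquad \mathsf D_vw(x)\le-w(x)\ \text{ for the longest one.} \tag{6}$$

The next lemma smooths a convex function by a log-Laplace transform, which is the device behind the entropic barrier [3]. Put $\omega(s)=\frac14\min\{s,s^2\}$.

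**Lemma 5.** *Let $\Phi$ be convex and $\Lambda$-Lipschitz on $\mathbb R^n$, with $\Lambda\ge1$. Then there are a smooth, convex, $C\Lambda$-Lipschitz function $\hat\Phi$ and Euclidean norms $\|\cdot\|_x$ such that, for all $x$ and $v$:*

(i) $\hat\Phi(x+v)\ge\hat\Phi(x)+\nabla\hat\Phi(x)^\top v+\omega(\|v\|_x)$;

(ii) *if $\|v\|_x\le1$, then $[x\pm v]$ is $\Phi$-short.*

*In particular, if $t\ge1$ and $[x\pm v]$ is $2t^2\hat\Phi$-short, then $[x\pm tv]$ is $\Phi$-short.*

*Proof.* After adding $|x|$ to $\Phi$, we may assume that the domain of the conjugate $\Phi^*$ has non-empty interior. This domain lies in $B(0,2\Lambda)$. For a large constant $C_1$, put
$$\hat\Phi(x)=C_1\log\int e^{k^\top x-\Phi^*(k)}\,dk,\qquad\|v\|_x^2=v^\top\nabla^2\hat\Phi(x)v.$$
The derivatives of $\hat\Phi/C_1$ in direction $v$ are the cumulants of $k^\top v$ under the log-concave probability measure $\mu_x$ whose density is proportional to the integrand. This gives the Lipschitz bound.

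A centered log-concave random variable satisfies $|\mathbb EY^3|\le2(\mathbb EY^2)^{3/2}$ [3]. Hence $g(t)=\|v\|^2_{x+tv}$ satisfies $|g'|\le2g^{3/2}$. With $s=\|v\|_x$, it follows that $g(t)\ge s^2/(1+ts)^2$ for $t\ge0$. Integrating twice gives (i), because $s-\log(1+s)\ge\omega(s)$.

For (ii), let $V(k)=\Phi^*(k)+\Phi(x)-k^\top x$. This function is non-negative and vanishes at a subgradient $k_*$ of $\Phi$ at $x$. Let $K=\{V\le1\}$, and let $w$ be the length of the range of $k^\top v$ on $K$. By convexity,
$$\{V\le t\}\subseteq k_*+t(K-k_*)\qquad\text{for }t\ge1.$$
Thus $\int e^{-V}\le C\operatorname{vol}K$, and $\mu_x$ dominates $c$ times the uniform distribution on $K$. Shrink $K$ by the factor $1/3$ towards a minimizer, and towards a maximizer, of $k^\top v$. This gives two sets of measure at least $c$ on which the values of $k^\top v$ are $w/3$ apart. So $\|v\|_x^2\ge C_1cw^2$.

If $C_1$ is large, $\|v\|_x\le1$ therefore implies $w\le1/2$. In that case
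$$\Phi(x\pm v)-\Phi(x)\mp k_*^\top v=\sup_k\big(\pm(k-k_*)^\top v-V(k)\big)\le\sup_{t\ge0}\big(w\max\{1,t\}-t\big)=w.$$
Adding the two inequalities proves (ii).

For the last statement, (i) gives $4t^2\omega(\|v\|_x)\le1$, so $\|tv\|_x\le1$. □

The next lemma uses the Hyers–Ulam argument for approximately convex functions [12].

**Lemma 6.** *Let $\mathcal B\subset\mathbb R^n$ be a ball, let $u$ be $C$-Lipschitz, and let $\Phi$ be convex and $\Lambda$-Lipschitz. Suppose that $|\mathsf D_vu(x)|\le\delta$ for all $\Phi$-short segments in $\mathcal B$. Then there is a convex, $C(\Lambda+1/\delta)$-Lipschitz function $\Phi'$ with the following property. If a $\Phi'$-short segment in $\mathcal B$ meets $\{u\le0\}$, then $u\le(n+6)\delta$ on it.*

*Proof.* Let $w=u/\delta+2\Phi$. We first show that on any segment in $\mathcal B$, $w$ exceeds its chord by at most $1$. Suppose the excess has a positive maximum at $x$. A subsegment with $\mathsf D_v\Phi(x)=1$ would have $\mathsf D_vw(x)\ge1$, contrary to (6). So the longest subsegment centered at $x$ is short, and it has $\mathsf D_vw(x)\ge-1$. By (6), the excess is at most $1$.

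By Carathéodory's theorem, the convex envelope $\bar w$ of $w$ on $\mathcal B$ satisfies $w-n\le\bar w\le w$. Let $\Lambda'$ be the Lipschitz constant of $w$. The function $\Phi_1(x)=\inf_{z\in\mathcal B}(\bar w(z)+\Lambda'|x-z|)$ is convex and $\Lambda'$-Lipschitz, and it satisfies the same two inequalities on $\mathcal B$. Put
$$t=\Phi_1-2\Phi,\qquad\Phi'=\Phi_1+2\Phi+\max\{\Phi_1-3,\,2\Phi\}.$$

If the conclusion fails, some $\Phi'$-short segment $[x\pm v]$ has $t=0$ at one end and $t=6$ at the other. From $\mathsf D_vt(x)\ge-1$ we get $t(x)\le7/2$. The second difference of $(t-3)_+$ on this segment is then at least $2$. But $(t-3)_+=\max\{\Phi_1-3,2\Phi\}-2\Phi$, so this second difference is at most $1$, a contradiction. □

### 4.2 Convex functions adapted to semialgebraic data

On a bounded region, the function $C|x|^2/\delta^2$ has all the properties in the next proposition, with Lipschitz constant of order $\delta^{-2}$. The improvement to $\tilde O(1/\delta)$ is the source of our quadratic gain over Pólya's theorem.

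**Proposition 2.** *Let $\mathcal B\subset\mathbb R^n$ be a ball of bounded radius about the origin, and let $0<\delta\le1$. In each case below there is a convex, $\tilde O(1/\delta)$-Lipschitz function $\Phi$ such that the conclusion holds for every $\Phi$-short segment $[x\pm v]\subseteq\mathcal B$.*

(a) *Let $Z$ be a set of bounded complexity. If the segment meets $Z$, then it lies within distance $\delta$ of $Z$.*

(b) *Let $q$ be a polynomial of bounded degree. If $q$ is $\delta$-flat at $x$, then $|q|\le4|q(x)|$ on the segment.*

(c) *Let $f:\mathbb R^n\to\mathbb R$ be $C$-Lipschitz and of bounded complexity. Then $|\mathsf D_vf(x)|\le\delta$.*

*Proof.* We use induction on $n$. Statement (c) is trivial for $n=0$, so assume it in dimension $n-1$. By scaling, it suffices to treat the unit ball, and constant factors in front of $\delta$ do not matter. We impose several requirements at once by adding the corresponding convex functions.

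(a) A segment that meets $Z$ and its complement also meets the boundary of $Z$. So we may assume that $Z$ has empty interior. By Lemma 1, we may assume that $Z=\{(x',\varphi(x')):x'\in A\}$.

The three functions $\pm(x_n-\varphi(x'))$ and $\operatorname{dist}(x',A)$ vanish on $Z$. By (c) in dimension $n-1$, each of them satisfies the hypothesis of Lemma 6 with a convex function of $x'$. We can therefore arrange that all three are at most $C\delta$ on short segments that meet $Z$. Such segments lie within distance $C\delta$ of $Z$.

(b) Normalize $\|q\|=1$, and let $d$ bound the degree. By (3), $c\delta^d\le|q(x)|\le C$ at the points of $\mathcal B$ where $q$ is $\delta$-flat. So only $O(\log(3/\delta))$ integers $j$ satisfy $2|q(x)|<2^j\le4|q(x)|$ for such a point $x$. Apply (a), with $\delta/2$, to the corresponding level sets $\{|q|=2^j\}$. The level set associated with $x$ misses $B(x,\delta)$, so the segment does not meet it.

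(c) There is a non-zero squarefree polynomial $Q(x,t)$ of bounded degree with $Q(x,f(x))=0$. Let $q(x)\ne0$ be the resultant of $Q$ and $\partial_tQ$ with respect to $t$. Let $\Sigma$ be the union of the origin, the real zeros of $q$, and the real zeros of those $\partial_iq$ that do not vanish identically.

We first note that
$$\operatorname{dist}(x,\Sigma)\ge\rho\quad\Longrightarrow\quad q\text{ is }c\rho\text{-flat at }x. \tag{7}$$
Indeed, $|q|$ is monotone in each coordinate on a cube of side $c\rho$ about $x$. Hence $|q|\le|q(x)|$ on one of the $2^n$ subcubes with vertex $x$, and Lemma 3(i) and (ii) give (7).

For each scale $\rho=2^j\delta\le1$, with $j\ge0$, we construct a convex, $\tilde O(1/\rho)$-Lipschitz function $\Phi_\rho$. It will have the following properties for every $\Phi_\rho$-short segment $[x\pm v]$ with $|x|\le1$.

1. The segment lies in $B(0,2)$.
2. If $\operatorname{dist}(x,\Sigma)\ge\rho$, then $|q|\le4|q(x)|$ on the segment.
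3. If $\operatorname{dist}(x,\Sigma)\le2\rho$, then $f$ is within $C\rho$ of an affine function on the segment.

For the first property, include a convex, $4$-Lipschitz summand equal to $|x|^2$ on $B(0,2)$. For the second, use (7) and (b).

For the third, split $\Sigma$ into pieces by Lemma 1. For some piece, with function $\varphi$, the point $x$ lies in the set $\{|x_n-\varphi(x')|\le C\rho\}$. Apply (a) to this set for every piece. Then $|x_n-\varphi(x')|\le C\rho$ on the whole segment, with a larger $C$. So on the segment $f$ is within $C\rho$ of $f(x',\varphi(x'))$. This is a Lipschitz function of $n-1$ variables and has bounded complexity. By induction, we can arrange that its second differences on all subsegments are at most $\rho$ in absolute value. By (6), it is then within $\rho$ of its chord.

Now let $t_\rho=C_2\sqrt{\rho/\delta}$, with $C_2$ a large constant, and put
$$\Phi=\sum_\rho2t_\rho^2\,\hat\Phi_\rho .$$
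Each summand is $\tilde O(1/\delta)$-Lipschitz, and there are $O(\log(3/\delta))$ of them.

Let $[x\pm v]$ be $\Phi$-short, with $|x|\le1$. By Lemma 5, $[x\pm t_\rho v]$ is $\Phi_\rho$-short for every scale $\rho$. If $\operatorname{dist}(x,\Sigma)\le2\delta$, the third property with $\rho=\delta$ gives $|\mathsf D_vf(x)|\le C\delta$.

Otherwise choose a scale with $\rho\le\operatorname{dist}(x,\Sigma)\le2\rho$. By the second property and Lemma 3(ii), $q(x+zt_\rho v)\ne0$ for complex $z$ with $|z|<c$. On this disc the roots of $Q(x+zt_\rho v,\cdot)$ are distinct holomorphic functions of $z$. By continuity, one of them equals $f(x+zt_\rho v)$ for real $z$. Subtract the affine function given by the third property and apply Lemma 2. This shows that
$$\Big|\frac{d^2}{dz^2}f(x+zt_\rho v)\Big|\le C\rho\qquad\text{for real }|z|\le c/2.$$
With $C_2\ge2/c$, we conclude that $|\mathsf D_vf(x)|\le C\rho/t_\rho^2\le C\delta$. □

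We need statement (b) in logarithmic coordinates. A Euclidean norm is extended to complex vectors by $\|v+iw\|^2=\|v\|^2+\|w\|^2$.

**Proposition 3.** *Let $F(\zeta)=\sum_\alpha\gamma_\alpha e^{\alpha^\top\zeta}$ have real coefficients and bounded exponents $\alpha\in\mathbb Z^s$. Let $C_0$ be bounded, let $0<\delta\le1$, and let $\mathcal U\subset\mathbb R^s$ be a ball of radius one. There is a smooth, convex, $\tilde O(1/\delta)$-Lipschitz function $\Psi\ge0$ with the following property.*

*Suppose that $\zeta\in\mathcal U$, $F(\zeta)>0$, and $|F|\le C_0F(\zeta)$ on $B(\zeta,\delta)$. Then some Euclidean norm $\|\cdot\|$, with $|v|\le\|v\|\le\tilde O(1/\delta)|v|$, satisfies*
$$\Psi(\zeta+v)\ge\Psi(\zeta)+\nabla\Psi(\zeta)^\top v+\omega(\|v\|)\qquad(v\in\mathbb R^s), \tag{8}$$
$$|F(\zeta+z)-F(\zeta)|\le CF(\zeta)\,\|z\|\,e^{C\|z\|}\qquad(z\in\mathbb C^s). \tag{9}$$

*Proof.* A translation changes only the coefficients, so let $\mathcal U=B(0,1)$. Write $F(\zeta)=e^{-\beta^\top\zeta}q(e^\zeta)$, where $\beta$ is bounded and $q$ is a polynomial of bounded degree. For $\zeta$ as in the statement, $q$ is $c\delta$-flat at $y=e^\zeta$ by Lemma 3(ii).

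Take $\Phi$ from Proposition 2(b), for a sufficiently large ball of bounded radius. After adding a linear function, $\Phi$ is increasing in each coordinate. Then $\Phi(e^\zeta)+|\zeta|^2$ is convex. Let $\Psi_0$ be a convex, $\tilde O(1/\delta)$-Lipschitz extension of its restriction to $B(0,2)$.

Suppose that $[\zeta\pm v]$ is $\Psi_0$-short. Then $|v|\le1$. Put $w=y\circ(e^v-\mathbf 1)$. Since $y-w\le y\circ e^{-v}$ and $\Phi$ is increasing,
$$\mathsf D_w\Phi(y)\le\mathsf D_v\Psi_0(\zeta)\le1.$$
Hence $|q(y+w)|\le4q(y)$, and so $|F(\zeta+v)|\le CF(\zeta)$.

Let $\Psi$ be $\hat\Psi_0$ minus one of its tangent planes, and let $\|\cdot\|=\|\cdot\|_\zeta$. Lemma 5 gives (8). It also shows that $\|v\|\le1$ implies $|v|\le1$ and $|F(\zeta+v)|\le CF(\zeta)$. The upper bound on $\|v\|$ follows from (8) and the Lipschitz bound by letting $v$ grow.

It remains to prove (9). For $\|v\|\le1$, the function $g(t)=F(\zeta+tv)$ is annihilated by $\prod_\alpha(\frac d{dt}-\alpha^\top v)$. This operator is monic and has bounded order and bounded coefficients. By compactness, the initial data of $g$ at $0$ are at most $C\max_{[-1,1]}|g|$ in absolute value. The differential equation then gives $|g^{(j)}(0)|\le C^{j+1}F(\zeta)$ for all $j$.

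So the form $T_j(v)=g^{(j)}(0)$ is bounded by $C^{j+1}F(\zeta)\|v\|^j$ on real vectors. The identity
$$T_j(v+iw)=\frac{2^j}{2\pi}\int_0^{2\pi}T_j(v\cos t+w\sin t)\,e^{ijt}\,dt$$
gives a bound of the same kind on complex vectors. Summing the Taylor series proves (9). □

### 4.3 A maximum principle

*Proof of Proposition 1.* Discard any $f_j$ that is zero. Put $T=K\log(3/\theta)$, where $K$ is a large constant. None of the constants $C$ and $c$ below depends on $K$.

*Step 1: the barrier.* Let $f=\sum_bc_by^b$ be one of the $f_j$. For exponents $a,b$ that occur in $f$, put
$$\ell_{ab}(\xi)=\log|c_b/c_a|+(b-a)^\top\xi .$$
Let $A$ be a set of exponents of $f$, and let $a\in A$. Let the columns of $E\in\mathbb Z^{n\times s}$ be a basis of the lattice generated by $A-a$, chosen depending only on $A-a$. For $b\in A$ write $b-a=E\alpha_b$, and put
$$F(\zeta)=\sum_{b\in A}\frac{c_b}{|c_a|}e^{\alpha_b^\top\zeta}.$$
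Only boundedly many sets $A-a$ occur. Hence $E$, a left inverse of $E$, and the $\alpha_b$ are bounded.

The points $\zeta=E^\top\xi$ with $-T\le\ell_{ab}(\xi)\le0$ for all $b\in A$ form a set of diameter at most $CT$. Cover this set by at most $CT^n$ unit balls. For each ball take $\Psi$ from Proposition 3, with the parameters $C_0$ and $\delta=c\theta$ that appear in (11) below. If $s=0$, take $\Psi=0$.

Let $\Theta(\xi)$ be the sum, over all these choices and all the $f_j$, of the functions
$$4T^6\,\Psi(E^\top\xi)\qquad\text{and}\qquad(\ell_{ab}(\xi)+T)_+ .$$
Then $\Theta$ is non-negative and convex, and its Lipschitz constant $R_0$ is at most $CT^C/\theta$.

*Step 2: duality.* Let $\mathcal K=\{k\in\mathbb Z^n:|k|\le R\}$, where $R=CT^C/\theta$ is large enough that all lattice points used below lie in $\mathcal K$. Consider the cone generated by the Laurent polynomials $y^kf_j$ that are supported in $\mathcal K$. If it contains a non-zero element with non-negative coefficients, we multiply by a monomial and are done.

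Otherwise we can separate this polyhedral cone from the simplex. This gives $\mathcal L:\mathcal K\to\mathbb R_{>0}$ such that, for each $f=\sum_bc_by^b$ among the $f_j$,
$$\sum_bc_b\,\mathcal L(k+b)\le0 \tag{10}$$
whenever all the points $k+b$ lie in $\mathcal K$. We derive a contradiction.

Let $\Theta_\varepsilon=\Theta+\varepsilon|\xi|^2$, and let $\psi$ be its conjugate. Let $k_0$ maximize $\log\mathcal L-\psi$ on $\mathcal K$. We have $\psi(0)\le0$, while $\psi(k)\ge1/(4\varepsilon)-\Theta(0)$ for $|k|\ge R_0+1$. So we can fix $\varepsilon>0$ with $|k_0|\le R_0+1$. Let $\xi$ be the point at which $k_0$ is a subgradient of $\Theta_\varepsilon$.

*Step 3: bounds near the maximum.* Choose $f=f_j$ that is $\theta$-positive at $y=e^\xi$. Let $a$ maximize $|c_a|y^a$, and let $A=\{b:\ell_{ab}(\xi)\ge-T\}$. Let $E$ and $F$ be the corresponding objects from Step 1, and put $\zeta=E^\top\xi$.

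By (3), $f(y)\ge c\theta^d|c_a|y^a$. For $|v|\le1$ we also have
$$\Big|\frac{f(e^{\xi+v})}{|c_a|e^{a^\top(\xi+v)}}-F(\zeta+E^\top v)\Big|\le Ce^{-T}.$$
For large $K$ it follows that
$$F(\zeta)\ge c\theta^d\qquad\text{and}\qquad|F|\le C_0F(\zeta)\ \text{ on }B(\zeta,c\theta), \tag{11}$$
with $C_0$ bounded. Thus (8) and (9) hold for one of the functions $\Psi$ in $\Theta$ and some norm $\|v\|^2=v^\top Hv$. Let $\|l\|_*^2=l^\top H^{-1}l$ be the dual norm. It satisfies $\|l\|_*\le|l|\le\tilde O(1/\theta)\|l\|_*$.

Let $b\notin A$ be an exponent of $f$. The summand $(\ell_{ab}+T)_+$ vanishes near $\xi$. Adding the subgradient inequalities of all summands of $\Theta_\varepsilon$, and using (8) for one of them, we obtain for every $\xi'$
$$\Theta_\varepsilon(\xi')-k_0^\top\xi'+\psi(k_0)\ge4T^6\,\omega\big(\|E^\top\xi'-\zeta\|\big)+(\ell_{ab}(\xi')+T)_+ .$$
The same inequality holds without its last term, even if there is no such $b$.

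If $\|l\|_*\le2T^3$, then $4T^6\omega(\|v\|)\ge l^\top v-1$ for all $v$. Taking conjugates gives
$$\psi(k_0+El)\le\psi(k_0)+l^\top\zeta+1,$$
$$\psi(k_0+El+b-a)\le\psi(k_0)+l^\top\zeta+1-T-\log|c_b/c_a|.$$
Normalize $\mathcal L(k_0)=1$, and put $U(l)=e^{-l^\top\zeta}\mathcal L(k_0+El)$. By the choice of $k_0$, for $l\in\mathbb Z^s$ with $\|l\|_*\le2T^3$ and for $b\notin A$,
$$U(0)=1,\qquad0<U(l)\le e,\qquad\frac{|c_b|}{|c_a|}e^{-l^\top\zeta}\mathcal L(k_0+El+b-a)\le e^{1-T}. \tag{12}$$

*Step 4: a Gaussian test function.* Let
$$\mathcal N=\{l\in\mathbb Z^s:\|l\|_*\le T^3\},\qquad g(l)=\exp\big(-\|l\|_*^2/(2T^4)\big).$$
For $b\in A$ put $\gamma_b=e^{\alpha_b^\top\zeta}c_b/|c_a|$, so that $|\gamma_b|\le1$. Add the inequalities (10) at $k=k_0+El-a$ for $l\in\mathcal N$, with weights $g(l)e^{-l^\top\zeta}/|c_a|$. By (12),
$$\sum_{l\in\mathcal N}\sum_{b\in A}\gamma_b\,g(l)\,U(l+\alpha_b)\le C|\mathcal N|e^{-T}.$$

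Now sum over the pairs with $l+\alpha_b\in\mathcal N$ instead of those with $l\in\mathcal N$. This changes at most $C|\mathcal N|$ terms. In each of them $\|l\|_*\ge T^3/2$ and $\|l+\alpha_b\|_*\le2T^3$, so $g(l)\le e^{-T}$ and $U(l+\alpha_b)\le e$. Hence
$$\sum_{l\in\mathcal N}U(l)\sum_{b\in A}\gamma_b\,g(l-\alpha_b)\le C|\mathcal N|e^{-T}. \tag{13}$$

Let $v_l=T^{-4}H^{-1}l$, and let $w$ be a centered Gaussian vector with covariance $T^{-4}H^{-1}$. Then $g(l-\alpha)=g(l)\,\mathbb E\,e^{\alpha^\top(v_l+iw)}$, and therefore
$$\sum_{b\in A}\gamma_b\,g(l-\alpha_b)=g(l)\,\mathbb E\,F(\zeta+v_l+iw).$$
For $l\in\mathcal N$ we have $\|v_l\|\le1/T$, and $T^2\|w\|$ is distributed as the length of a standard Gaussian vector. By (9), the expectation is at least $(1-C/T)F(\zeta)\ge F(\zeta)/2$.

So every term of the outer sum in (13) is positive. Keeping only $l=0$ and using (11), we get
$$c\,\theta^d\le C|\mathcal N|e^{-T}\le C\,(T^C/\theta)^n\,e^{-T}.$$
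This is false when $K$ is a sufficiently large constant. The contradiction proves the proposition, with degrees at most $CR=\tilde O(1/\theta)$. □

## 5 LP certificates in polynomial optimization

Consider $\lambda^*=\inf\{p(x):x\in S\}$, where $S\subseteq\mathbb R^n_+$. Certificate (2) gives the lower bounds
$$\lambda_r=\sup\{\lambda:1+F(x,h(x),\lambda-p(x))=0\text{ for some }F\in\mathbb R_+[x,u,t],\ \deg F\le r\}.$$
For fixed $\lambda$ this is a linear feasibility problem. Feasibility is preserved when $\lambda$ decreases, so $\lambda_r$ can be approximated by bisection, as in [1]. Define
$$\mu(\theta)=\inf_{z\in S_\theta}\big(\operatorname{Re}p(z)+\cot\theta\,|\operatorname{Im}p(z)|\big).$$

**Theorem 5.** *Let $p,h_1,\dots,h_m$ be arbitrary real polynomials of degree at most $d$. There is $C=C(n,m,d)$ such that, for all $r\ge2$ with $C\log^Cr\le r$,*
$$\mu\Big(\frac{C\log^Cr}{r}\Big)\le\lambda_{\lceil Cr\rceil}\qquad\text{and}\qquad\lambda_r\le\mu\Big(\frac{\pi}{2r}\Big).$$
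*In particular, $\lambda_r$ converges to $\lambda_\infty=\lim_{\theta\to0^+}\mu(\theta)$. If $\lambda_\infty$ is finite, then either $\lambda_r=\lambda_\infty$ for large $r$, or $\lambda_\infty-\lambda_r=r^{-\gamma+o(1)}$ for a rational number $\gamma>0$.*

*Proof.* We have $\lambda-p(z)\in\bar\Gamma_\theta$ exactly when $\lambda\ge\operatorname{Re}p(z)+\cot\theta\,|\operatorname{Im}p(z)|$. Both inequalities follow from Theorem 3 applied to the constraints $(h,\lambda-p)$, since the constants there do not depend on $\lambda$.

The function $\mu$ is non-increasing, and it is semialgebraic in $\tan\theta$. If $\lambda_\infty$ is finite, Puiseux expansion shows that $\lambda_\infty-\mu(\theta)$ either vanishes for small $\theta$ or is asymptotic to a positive multiple of $\theta^\gamma$ with $\gamma>0$ rational. □

For rational data, quantifier elimination therefore computes $\lambda_\infty$ and $\gamma$, and it decides whether $\lambda_\infty=\lambda^*$. Under the condition at infinity used in [15], equality holds and certificates of the simpler form (1) suffice.

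**Corollary 1.** *Let $S\ne\emptyset$, let $\deg p\ge1$, and suppose that $\tilde p>0$ on $\tilde S\setminus\{0\}$. Let $L\ge1$, and assume that on each bounded subset of $\mathbb R^n_+$, $\operatorname{dist}(x,S)^L$ is at most a constant times $\max\{0,-h_1(x),\dots,-h_m(x)\}$.*

*Then, for $0<\varepsilon\le1$, the polynomial $p-\lambda^*+\varepsilon$ has a certificate (1) of degree $O(\varepsilon^{-L/2}\log^C(3/\varepsilon))$. The implied constant depends on the instance. Hence $\lambda^*-\lambda_r\le r^{-2/L+o(1)}$.*

*Proof.* The assumption on $\tilde p$ makes $\max\{p^h,-h_1^h,\dots,-h_m^h\}$ positive near the face $x_0=0$ of $\Delta$. Thus $\lambda^*$ is finite. On a smaller neighborhood of that face, the corresponding maximum for $p-\lambda^*+\varepsilon$ has a positive lower bound that is independent of $\varepsilon$.

The rest of $\Delta$ corresponds to a bounded subset of $\mathbb R^n_+$. At each of its points, either $p-\lambda^*+\varepsilon\ge\varepsilon/2$, or the distance to $S$ is at least a constant times $\varepsilon$. So the margin is at least a constant times $\varepsilon^L$, and Theorem 4 applies. □

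**Example 1** (Sharpness for $L=1$ and for even $L$). For $p=(x-1)^2$ on $\mathbb R_+$, the point $z=1+i\theta$ gives $\mu(\theta)\le-\theta^2$. For even $L$, minimize $x_2$ over $\mathbb R^2_+$ subject to
$$-(x_1-1)^2-(x_2-1)^L\ge0,\qquad4-x_1-x_2\ge0.$$
Here $\lambda^*=1$ and the error bound holds with exponent $L$. For $\theta\le1$, the point $(1+i\theta,\,1-\theta^{2/L})$ lies in $S_\theta$. In both cases Theorem 5 gives $\lambda^*-\lambda_r\ge(\pi/2r)^{2/L}$ for $r\ge2$.

## 6 Relationship to Pólya's Positivstellensatz

For a form $p$ that is positive on $\Delta$, let $\kappa=\|p\|/\min_\Delta p$. Pólya's denominator gives $r(p)=O(\kappa)$ [20].

**Corollary 2.** *For a fixed number of variables and a fixed degree, every form that is positive on $\Delta$ satisfies $r(p)=\tilde O(\sqrt\kappa)$.*

*Proof.* Let $z=x+iw\in\Gamma_\theta^n$ with $\theta\le1$, scaled so that $x\in\Delta$. Then $|w|\le C\theta$. The term of $p(x+iw)$ that is linear in $w$ is purely imaginary, so
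$$\operatorname{Re}p(z)\ge p(x)-C\|p\|\theta^2 .$$
Hence $\theta(p)\ge c\kappa^{-1/2}$, and Theorem 1 applies. □

To see that the exponent is optimal, consider
$$p_s=(x_1-sx_2)^2+\varepsilon s\,x_1x_2,\qquad1\le s\le2,\quad0<\varepsilon\le\tfrac13 .$$
These forms have $\kappa$ of order $1/\varepsilon$ and $\theta(p_s)$ of order $\sqrt\varepsilon$. They also show that the denominator must be allowed to depend on $p$.

**Proposition 4.** *Let $G\in\mathbb R_+[x_1,x_2]$ be non-zero. If $Gp_s\in\mathbb R_+[x_1,x_2]$ for all $s\in[1,2]$, then $\deg G\ge c/\varepsilon$.*

*Proof.* Write $g(t)=G(t,1)=\sum_kg_kt^k$, and choose $\phi\in(0,\pi/3]$ with $2-2\cos\phi=3\varepsilon$. Then $|p_s(se^{i\phi},1)|=2p_s(s,1)$. Since $Gp_s$ has non-negative coefficients, $|g(se^{i\phi})|\le g(s)/2$.

Let $k$ be a random integer with probabilities proportional to $g_ks^k$. Then
$$\tfrac12\ge|\mathbb E\,e^{i\phi k}|\ge1-\tfrac12\phi^2\operatorname{Var}k,$$
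so $\operatorname{Var}k\ge\phi^{-2}$. We also have $\operatorname{Var}k=s\frac d{ds}\mathbb Ek$ and $0\le\mathbb Ek\le\deg G$. Integrating over $s\in[1,2]$ gives $\deg G\ge\phi^{-2}\log2\ge c/\varepsilon$. □

**Example 2** (Beyond strong positivity). The polynomial $p=1-x_1x_2+x_1^2x_2^2$ is not strongly positive on $\mathbb R^2_+$. For every $r$, the coefficient of $x_1^{r+1}x_2$ in $(1+x_1+x_2)^rp$ is $-1$, so Pólya's denominator never works. However, $\theta(p)=\pi/6$ and $(1+x_1x_2)\,p=1+x_1^3x_2^3$.

## 7 Concluding remarks

For a fixed number of variables and constraints and fixed degrees, one angle determines the existence and, up to a polylogarithmic factor, the degree of LP certificates of copositivity and of emptiness in the orthant.

Three questions remain. We do not know whether the logarithmic factor can be removed, as it can in one variable. Our constants come from semialgebraic decompositions, and we have not controlled their growth with $n$. Finally, for certificates of the form (1) with constraints, we have proved optimality only in the worst case, and not for each instance.
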